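# Evaluating Multiclass Classifiers: The Limits of the Triptych

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a binary outcome, discrimination can be separated from calibration. No increasing transformation of the forecasts improves the concave receiver operating characteristic (ROC) curve or the discrimination (DSC) component of the isotonic score decomposition, and DSC can be estimated without distributional assumptions. We study how much of this survives with three or more classes. Consider any decomposition of the mean Brier or logarithmic score whose miscalibration component is nonnegative and vanishes under calibration. Suppose that its DSC component can be estimated uniformly over all distributions and is unchanged by temperature scaling and prior shifts. We prove that the smooth, nondegenerate recalibration maps that never increase DSC lie in a finite-dimensional family. If DSC treats the classes symmetrically, these maps are affine in the logits, and for the Brier score this bound is attained. Diagnostics of ROC type face an obstruction that does not involve estimation. Finite compositions of temperature scaling, prior shifts and shrinkage toward the uniform distribution carry any $n$ distinct forecasts exactly onto any other $n$ distinct forecasts. Hence a diagnostic that none of these operations can improve ignores the forecasts on every test set without ties.

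## 1 Introduction

Probability forecasts for outcomes with several categories are routine in medical diagnosis, weather prediction and image recognition. When such a forecast performs poorly, its developers want to know why. The probabilities may be distorted, which recalibration can repair, or the forecast may fail to tell the classes apart, which calls for a better model.

For binary outcomes, Dimitriadis, Gneiting, Jordan and Vogel (2024) answer this question with a triptych of displays. Murphy curves show overall performance, reliability diagrams isolate calibration, and concave ROC curves isolate discrimination. The numerical counterpart is the isotonic, or CORP, decomposition

$$\bar S=\mathrm{MCB}-\mathrm{DSC}+\mathrm{UNC}\tag{1.1}$$

of a mean score into miscalibration, discrimination and uncertainty (Dimitriadis, Gneiting and Jordan, 2021). Two properties justify this division of labor. First, DSC cannot be raised by any increasing transformation of the forecasts, so the whole benefit of such a recalibration is credited to MCB. Second, although these transformations form an infinite-dimensional family, DSC can be estimated at the rate $n^{-1/2}$, uniformly over all distributions.

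Many multiclass versions of the individual tools have been proposed. They include averaged areas under ROC curves (Hand and Till, 2001), generalizations of isotonic regression (Berta, Bach and Jordan, 2024; Bao, Eshraghi and Wang, 2026), and classwise or normalized CORP decompositions (Resin, 2026). This article asks what any construction can achieve. We take two elementary operations as given, temperature scaling and the adjustment of prior class probabilities, and obtain the following results for $K\ge 3$ classes.

1. If a DSC component is uniformly estimable and unchanged by the two operations, then the smooth, nondegenerate maps that never increase it lie in a parametric family. If the classes are treated symmetrically, all these maps are instances of matrix scaling. For the Brier score, matrix scaling is attained (Facts 1 and 2).
2. If a diagnostic of any kind is unchanged by the two operations and is never improved by shrinkage toward the uniform distribution, then on test sets without ties it depends on the outcomes alone (Fact 3).
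3. Any symmetric diagnostic that is unchanged by the two operations, and is not trivial in this sense, has only affine invariances among smooth embeddings, with an exception at $K=4$ (Fact 4).

Earlier negative results concern particular measures or particular families of maps. The classical decomposition (Murphy, 1973; Bröcker, 2009) uses the exact conditional class probabilities, which resist distribution-free inference (Barber, 2020; Gupta, Podkopaev and Ramdas, 2020). For two classes, Rossellini et al. (2025) show that guarantees against monotone post-processing are compatible with testability. Edwards, Metz and Nishikawa (2005) show that the volume under the full multiclass ROC hypersurface is uninformative, and Mattei and Loureiro (2026) characterize temperature scaling among linear scalers. Our results assume no form for the measure or for the family.

Fact 3 is related to universal interpolation by flows in control theory (Cuchiero, Larsson and Teichmann, 2020; Cheng et al., 2023; Cai and Duan, 2025). The general criteria in the latter two papers use all affine, or all diagonal affine, transformations and allow flows to be reversed. Here only translations and scalar dilations are given, and the nonlinear maps cannot be undone. In Fact 1 they need not be near the identity or belong to a flow.

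Section 2 introduces recalibration maps. Sections 3 and 4 treat score decompositions and diagnostics of ROC type, and Section 5 discusses implications. Formal statements and proofs are in Appendix A.

## 2 Recalibration maps act on logits

Let the outcome $Y$ take values in $\{1,\dots,K\}$, and let the forecast $X$ take values in the open simplex $\Delta$ of positive probability vectors. Excluding the boundary only weakens the hypotheses of our negative results. The forecast is *calibrated* if $P(Y=k\mid X)=X_k$ for all $k$.

We identify $x\in\Delta$ with its vector of centered logits,

$$z_k=\log x_k-\frac1K\sum_{j=1}^K\log x_j,$$

which ranges over the Euclidean space $V=\{z\in\mathbb R^K:\sum_k z_k=0\}$ of dimension $d=K-1$. A *recalibration map* is a map $g:V\to V$. Table 1 lists the examples that we need.

*Table 1: Recalibration maps.*

| Operation | Action on probabilities | Action on logits |
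|---|---|---|
| Temperature scaling | $x_k^\lambda$ with $\lambda>0$, normalized | $\lambda z$ |
| Prior shift | $w_kx_k$ with $w_k>0$, normalized | $z+b$ |
| Matrix scaling | log-linear | $Az+b$ |
| Shrinkage | $(1-\varepsilon)x_k+\varepsilon/K$ with $0<\varepsilon<1$ | not affine |
| Classwise recalibration | $h_k(x_k)$ with $h_k$ positive and increasing, normalized | not affine in general |

Temperature and matrix scaling are studied by Guo et al. (2017). Classwise recalibration (Zadrozny and Elkan, 2002) includes temperature scaling, prior shifts and shrinkage as special cases.

Temperature scaling and prior shifts generate the *homotheties* $z\mapsto\lambda z+b$ with $\lambda>0$. For $K=2$ these adjust the calibration slope and intercept of Cox (1958). Our basic requirement is that a measure of discrimination does not respond to them.

Throughout, smooth means infinitely differentiable. A smooth map is *nondegenerate* if its Jacobian is invertible at some point. By Sard's theorem, any other smooth map collapses all forecasts onto a set of volume zero.

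## 3 Estimable score decompositions force parametric recalibration

### 3.1 Score decompositions

Let $S$ be a proper scoring rule that is finite on $\Delta$. We assume that $S(x,y)\to0$ as $x_y\to1$, and that the entropy $\operatorname{ent}(p)=\sum_y p_yS(p,y)$ is continuous on the closed simplex and positive away from the vertices. The Brier, logarithmic and ranked probability scores qualify.

For a distribution $P$ of $(X,Y)$, put $\bar S(P)=\mathbb E_P\,S(X,Y)$, and let $\mathrm{UNC}(P)$ be the entropy of the distribution of $Y$. A *decomposition* is any real functional DSC such that the term MCB defined by (1.1) is nonnegative, and is zero for calibrated forecasts. For the negative results it suffices that DSC is defined on distributions with finite support.

Write $gP$ for the distribution of $(g(X),Y)$. We use three notions.

- A map $g$ *never increases* DSC if $\mathrm{DSC}(gP)\le\mathrm{DSC}(P)$ for all $P$.
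- DSC is *symmetric* if it is unchanged when the classes are relabeled in both $X$ and $Y$.
- DSC is *estimable* if for every $\epsilon>0$ there are a sample size $n$ and an estimator $\hat\theta$ such that $P^n(|\hat\theta-\mathrm{DSC}(P)|\le\epsilon)\ge2/3$ for all $P$.

Estimability imposes no rate of convergence and no restriction on the estimator. The classical DSC component is never increased by any map, but it is not estimable. The question is how many maps can be accommodated once estimability is required.

### 3.2 Theoretical guarantees

Our main finding is proved as Theorem 5.

**Fact 1.** *Let $K\ge3$, and let DSC be an estimable decomposition that is unchanged by homotheties. Then the smooth, nondegenerate maps that never increase DSC are rational functions of the logits, of uniformly bounded degree. If DSC is symmetric, they are all affine.*

Thus, under a symmetric decomposition of this kind, every smooth, nondegenerate recalibration other than matrix scaling appears to create discrimination ability for some forecast. For shrinkage, with any fixed weight, this holds even without symmetry.

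The reason lies in the decision boundaries. With two classes the boundary is a point on the logit axis, and an increasing map can do no more than move it. With three classes there are three pairwise boundaries, in different directions. We show that a nonparametric family that is closed under composition can bend at least one of them in arbitrarily many independent ways. Temperature scaling then turns these slight bends into confident predictions of pure noise.

The bound is sharp. Let $\mathcal G^*$ consist of the affine maps and the maps

$$z\mapsto b+h(\xi(z))\,v,\tag{3.1}$$

where $b,v\in V$, the form $\xi$ is linear, and $h:\mathbb R\to\mathbb R$ is continuous and monotone. Put

$$\mathrm{DSC}^*(P)=\mathrm{UNC}(P)-\inf_{g\in\mathcal G^*}\bar S(gP).\tag{3.2}$$

Decompositions that minimize a score over a family of maps are well known (Ferrer and Ramos, 2024; Berta et al., 2025). Theorem 6 records the properties of this one.

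**Fact 2.** *For the Brier score and any $K\ge 2$, $\mathrm{DSC}^*$ is a symmetric decomposition that is estimable at the rate $n^{-1/2}$. It is unchanged by invertible matrix scaling, and no map in $\mathcal G^*$ increases it.*

For $K=2$, the maps (3.1) include all continuous increasing transformations, so Fact 1 fails for two classes. For $K\ge3$ they collapse the forecasts onto a line, which shows that nondegeneracy cannot be dropped from Fact 1.

## 4 Diagnostics of ROC type cannot ignore nonlinear recalibration

We now leave scores and sampling aside. A *record* is a finite list $(x_1,y_1),\dots,(x_n,y_n)$. A *diagnostic* is any function $T$ from records to a partially ordered set, with larger values being better. Its values may be numbers, or curves and surfaces ordered by dominance.

We call $T$ *blind* if, among records with pairwise distinct forecasts, it depends on $y_1,\dots,y_n$ only. A blind diagnostic does not distinguish an almost perfect classifier from noise.

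In Scenario A, with $K=3$, we try two natural ways of ranking forecasts.

- The probability of the first class ranks $(0.4,0.5,0.1)$ above $(0.3,0.1,0.6)$. A prior shift with weights $(1,4,1)$ reverses the order. Hence classwise ROC curves respond to prior shifts.
- The ratio of the first two probabilities gives a ranking that is immune to homotheties. It places $(0.03,0.01,0.96)$ above $(0.6,0.3,0.1)$, but shrinkage with $\varepsilon=0.3$ reverses the order.

Theorems 7 and 8 show that no construction avoids both defects.

**Fact 3.** *Let $K\ge3$. Any $n$ distinct forecasts can be mapped exactly onto any other $n$ distinct forecasts by a finite composition of temperature scalings, prior shifts and shrinkages. Hence a diagnostic that none of these operations can improve is blind.*

In particular, every diagnostic that classwise recalibration cannot improve is blind. For two classes, this same requirement is met by the concave ROC curve.

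Any two of the three operations are compatible with an informative diagnostic. Temperature scaling and prior shifts preserve $\mathrm{DSC}^*$. Temperature scaling and shrinkage preserve accuracy. Prior shifts and shrinkage preserve the best accuracy among the classifiers $\arg\max_k(Mx)_k$, where $M$ ranges over the real $K\times K$ matrices.

To describe the possible invariances, we need one more example. In Scenario B we let $K=4$ and use the orthonormal coordinates

$$s_1=\tfrac12\log\frac{x_1x_2}{x_3x_4},\qquad s_2=\tfrac12\log\frac{x_1x_3}{x_2x_4},\qquad s_3=\tfrac12\log\frac{x_1x_4}{x_2x_3}\tag{4.1}$$

on $V$. Relabeling the classes permutes these coordinates up to sign. Let $T$ be the largest value of $|\mathrm{AUC}-\frac12|$, where AUC is the area under the ROC curve of one of the $s_j$ for one of the events $Y\in\{1,l\}$, $l=2,3,4$. Undefined areas are set to $\frac12$. This diagnostic is symmetric and not blind, and it is unchanged by every map

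$$(s_1,s_2,s_3)\mapsto\big(h_1(s_{\pi(1)}),\,h_2(s_{\pi(2)}),\,h_3(s_{\pi(3)})\big),\tag{4.2}$$

where $\pi$ is a permutation and the $h_j$ are strictly monotone. By Theorem 8 there is no further exception.

**Fact 4.** *Let $K\ge3$. Suppose that a symmetric diagnostic is unchanged by homotheties and is not blind. Then every smooth injective map with invertible Jacobian that leaves it unchanged is affine, or else $K=4$ and the map has the form (4.2).*

By Fact 1, the exception does not extend to estimable score decompositions.

## 5 Discussion

The binary triptych combines nonparametric recalibration, a discrimination measure that recalibration cannot improve, and distribution-free estimation. With three or more classes, and for smooth, nondegenerate families that include temperature scaling and prior shifts, one of these has to be given up. The decomposition (3.2) restricts nondegenerate recalibration to matrix scaling. The classwise CORP decomposition lets discrimination respond to recalibration. The classical decomposition needs distributional assumptions for uniform error bounds.

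These results do not speak against nonlinear recalibration as a way of improving forecasts. They show that its gains cannot always be credited to calibration. A multiclass plot of DSC against MCB should therefore state the recalibration family to which it refers.

Two questions remain open. Fact 1 assumes smooth maps, and although Theorem 7 covers continuous deformations of the identity, we do not treat individual maps that are merely continuous. We also do not classify the possibilities that arise when invariance is required under prior shifts only.

## Appendix A: Formal statements and proofs

A vector field is a map $Z:V\to V$. We write $DZ$ for its Jacobian, $[Z,U]=DU\,Z-DZ\,U$ for the Lie bracket, and $\psi_*Z=(D\psi\,Z)\circ\psi^{-1}$ for the pushforward under a local diffeomorphism $\psi$. Let $\mathcal H$ be the span of the constant fields and the field $E(z)=z$. The flows of fields in $\mathcal H$ are homotheties.

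A *relabeling* $\sigma$ permutes the $K$ coordinates. A family of maps is *symmetric* if it is closed under $g\mapsto\sigma g\sigma^{-1}$ for every $\sigma$.

We call a field *projective* if it is an affine field plus $\langle c,z\rangle z$, and *of Möbius type* if it is an affine field plus $2\langle c,z\rangle z-|z|^2c$, where $c\in V$. For $K=4$, a *product field* has the form $(f_1(s_1),f_2(s_2),f_3(s_3))$ in the coordinates (4.1).

### A.1 Three lemmas on vector fields

The first lemma is a standard device from the theory of infinite Lie pseudogroups (compare Guillemin, Quillen and Sternberg, 1966).

**Lemma 1.** *For $k\ge0$, let $R_k$ be a linear space of homogeneous polynomial fields of degree $k$, and suppose that partial derivatives map $R_{k+1}$ into $R_k$. If infinitely many $R_k$ are nonzero, there are a complex linear form $\xi\ne0$ and a complex vector $v\neq0$ such that $\xi(z)^kv$ lies in the complexification of $R_k$ for every $k$.*

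*Proof.* Use linear coordinates, and let $\mathcal P=\mathbb C[\xi_1,\dots,\xi_d]$. In each degree $k$, the pairing $(p,Z)\mapsto\sum_ip_i(\partial)Z_i$ between homogeneous elements of $\mathcal P^d$ and homogeneous complex fields is perfect. The annihilators of the spaces $R_k$ form a graded submodule $M$ of $\mathcal P^d$, of infinite codimension.

Suppose that $\{p(\xi):p\in M\}$ spans $\mathbb C^d$ for every $\xi\ne0$. Then the determinants of the $d\times d$ matrices with rows in $M$ have no common zero outside the origin. By the Nullstellensatz, the ideal they generate contains all monomials of high degree. By Cramer's rule, this ideal multiplies $\mathcal P^d$ into $M$. So $M$ has finite codimension, a contradiction.

Hence there are $\xi\ne0$ and $v\ne0$ with $\sum_ip_i(\xi)v_i=0$ for all $p\in M$. For $p\in M$ homogeneous of degree $k$, the pairing with $\xi(z)^kv$ equals $k!\sum_ip_i(\xi)v_i=0$. The claim follows. ∎

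The next lemma belongs to the circle of ideas in Cartan's classification (Singer and Sternberg, 1965). We need a version for cones, because recalibration maps need not be reversible.

**Lemma 2.** *Let $K\ge3$. Let $W$ be a convex cone of continuous fields that is closed under locally uniform convergence. Let $L$ be the space of polynomial fields $Z$ with $\pm Z\in W$, and let $\mathfrak h$ be the space of linear fields in $L$. Suppose that $L$ is a Lie algebra that contains $\mathcal H$, and that $W$ is invariant under pushforward by homotheties, relabelings and the maps $e^A$ for $A\in\mathfrak h$. Then one of the following holds.*

*(a) All fields in $W$ are projective.*

*(b) All fields in $W$ are of Möbius type.*

*(c) $K=4$, $\mathfrak h$ is the algebra of all diagonal matrices in the coordinates (4.1), and all fields in $W$ are product fields.*

*(d) $L$ has a subspace $L'$ that is spanned by the partial derivatives of its members, and whose members take arbitrary prescribed values on any finite set.*

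*Proof.* Convolution with a smooth, compactly supported probability density preserves $W$, and the three classes of fields in (a), (b) and (c) are closed. It therefore suffices to consider smooth $Z\in W$.

*Step 1: Jacobians lie in $\mathfrak h$.* Fix $a\in V$, and let $Z^{(k)}$ be the Taylor term of degree $k$ of $Z(a+\cdot)$. We have

$$Z^{(0)},\dots,Z^{(k-1)}\in L\quad\Longrightarrow\quad Z^{(k)}\in W.\tag{A.1}$$

Indeed, subtracting the lower terms from $Z(a+\cdot)$ gives a field $U\in W$, and the fields $\lambda^{-k}U(\lambda\,\cdot)\in W$ converge to $Z^{(k)}$ as $\lambda\downarrow0$.

In particular, $A=DZ(a)$ lies in $W$. The sum of the conjugates of $A$ under all relabelings commutes with every relabeling, so it is a scalar matrix. Thus $-A$ is a sum of conjugates of $A$ and a scalar matrix, and it lies in $W$. Hence $DZ(a)\in\mathfrak h$ for all $a$.

*Step 2: The possibilities for $\mathfrak h$.* Under relabelings,

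$$\mathfrak{gl}(V)=\mathbb RI\oplus\mathfrak{so}(V)\oplus\mathfrak a\oplus\mathfrak b$$

is a decomposition into pairwise nonisomorphic irreducible representations, except that $\mathfrak b=0$ if $K=3$. Here $\mathfrak a\oplus\mathfrak b$ is the space of traceless symmetric matrices, $\dim\mathfrak a=K-1$, and $\dim\mathfrak b=K(K-3)/2$ (Fulton and Harris, 1991, Exercise 4.19). So $\mathfrak h$ is a sum of some of these summands. Put $\mathfrak p=\mathfrak h\cap(\mathfrak a\oplus\mathfrak b)$.

- If $\mathfrak p=0$, then $\mathfrak h\subseteq\mathbb RI\oplus\mathfrak{so}(V)$.
- If $\mathfrak p\ne0$ and $\mathfrak{so}(V)\subseteq\mathfrak h$, then $\mathfrak h=\mathfrak{gl}(V)$, because rotations act irreducibly on the traceless symmetric matrices.
- Otherwise $\mathfrak p\neq 0$ and $[\mathfrak p,\mathfrak p]\subseteq\mathfrak h\cap\mathfrak{so}(V)=0$. The members of $\mathfrak p$ are then simultaneously diagonalizable, so $\dim\mathfrak p\le K-2$. This forces $\mathfrak p=\mathfrak b$ and $K=4$.

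In the last case, $\mathfrak b$ is the two-dimensional invariant space of traceless diagonal matrices in the coordinates (4.1), and Step 1 gives (c). The other two cases are treated next.

*Step 3: The case $\mathfrak h\subseteq\mathbb RI\oplus\mathfrak{so}(V)$.* By Step 1, $Z$ is a conformal field. For $d\ge3$ every such field is of Möbius type, by the infinitesimal form of Liouville's theorem.

For $d=2$, identify $V$ with $\mathbb C$, so that $Z$ is an entire function of $\zeta$. If all these functions are polynomials of degree at most two, (b) holds. Otherwise $Z'''(a)\ne0$ for some $Z$ and $a$. Then $Z'$ takes nonreal values, so $\mathfrak h=\mathbb C$ and $W$ is invariant under rotations. For $k\ge2$, rotation through $\pi/(k-1)$ changes the sign of the field $c\zeta^k$. Applying (A.1) twice gives $Z^{(2)},Z^{(3)}\in L$, and so $\mathbb C\zeta^3\subseteq L$. The brackets $[1,c\zeta^3]=3c\zeta^2$ and $[\zeta^2,c\zeta^k]=(k-2)c\zeta^{k+1}$ show that $L$ contains all complex polynomials. This is (d).

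*Step 4: The case $\mathfrak h=\mathfrak{gl}(V)$.* Now $W$ is invariant under all linear maps with positive determinant, and $Z^{(2)}\in W$ by (A.1). Call a field $Q$ *radial* if $Q(z)$ is a multiple of $z$ for every $z$.

Suppose first that $Z^{(2)}$ is radial for all $Z$ and $a$. Then $Z^{(2)}(z)=\langle c(a),z\rangle z$, so that in orthonormal coordinates

$$\partial_j\partial_kZ_i=c_j\delta_{ik}+c_k\delta_{ij}.$$

For $i\ne l$, computing $\partial_l^2\partial_iZ_i$ and $\partial_l\partial_i^2Z_i$ in two ways gives $\partial_lc_l=0$ and $2\partial_lc_i=\partial_ic_l$. Exchanging $i$ and $l$ shows that $c$ is constant. This is (a).

Suppose next that $W$ contains a nonradial homogeneous field $Q$ of degree $m\ge2$. Choose $e$ such that $Q(e)$ and $e$ are linearly independent, and take them as the first two vectors of a basis, with coordinates $u_1,\dots,u_d$. For $B=\operatorname{diag}(\lambda^{-1},\lambda,1,\dots,1)$,

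$$\lambda^{-m-1}B^{-1}Q(Bu)\to u_2^m\partial_1\qquad(\lambda\to\infty).$$

So $u_2^m\partial_1\in W$. This field lies in $L$ if $Q\in L$. It also lies in $L$ if $m=2$, since pushforward by $\operatorname{diag}(-1,-1,1,\dots,1)$ then changes its sign. In either case, changes of basis give

$$\eta(z)^mv\in L\quad\text{for all linear forms }\eta\text{ and vectors }v\text{ with }\eta(v)=0.\tag{A.2}$$

If (a) fails, (A.2) therefore holds for $m=2$. It passes from $m$ to $m+1$, because

$$[u_1^2\partial_2,\,u_2^m\partial_1]=m\,u_1^2u_2^{m-1}\partial_1-2u_1u_2^m\partial_2$$

is a nonradial member of $L$. It is clear for $m\le1$.

Let $L'$ be the span of the fields (A.2) over all $m$. Given a finite set, choose two nonproportional forms that each separate its points. Their kernels span $V$, and Lagrange interpolation yields (d). ∎

**Lemma 3.** *Let $g:V\to V$ be smooth, with everywhere invertible Jacobian and $g(0)=0$. Suppose that $U=(Dg)^{-1}g$ is projective, of Möbius type, or a polynomial product field of degree at most two. Then $g$ is linear.*

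*Proof.* At any zero of $U$ we have $g=0$, and hence $DU=I$. So $U(z)=z+Q(z)$ with $Q$ quadratic. If $Q\ne0$, there is an $e\ne0$ with $Q(e)=e$: take $e=c/|c|^2$ in the first two cases, and a multiple of a coordinate vector in the third. Then $U(te)=(t+t^2)e$ vanishes at $t=-1$ with derivative $-e$, which contradicts $DU=I$.

Thus $Dg(z)z=g(z)$. So $g$ is positively homogeneous of degree one and differentiable at zero, and hence linear. ∎

### A.2 Families that are closed under composition

A *contrast* is a linear form $\ell(z)=z_j-z_k$ with $j\ne k$. A family $\mathcal G$ *shatters* points $a_1,\dots,a_N\in V$ for $\ell$ if the vectors $(\ell(g(a_i)))_{i\le N}$, $g\in\mathcal G$, realize all $2^N$ patterns of strict signs. It has *finite capacity* if the size of shattered sets is bounded for every contrast. For families that are closed under prior shifts, this holds whenever the induced arg max classifiers have finite dimension in the sense of Natarajan (1989).

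The following theorem is the core of Fact 1. Its first step uses the principle of local shattering (Erlich et al., 1997).

**Theorem 4.** *Let $K\ge3$. Let $\mathcal G$ be a family of smooth maps $V\to V$ that is closed under composition, contains the homotheties, and has finite capacity.*

*(a) The nondegenerate members of $\mathcal G$ are rational maps whose numerators and denominators have uniformly bounded degree.*

*(b) If $\mathcal G$ is symmetric, its nondegenerate members are affine.*

*Proof.* Let $\mathcal G_0$ be the set of $\psi\in\mathcal G$ with $\psi(0)=0$ and $D\psi(0)$ invertible. We work with germs at zero, and put

$$\mathcal R=\operatorname{span}\{\psi_*H:\psi\in\mathcal G_0,\ H\in\mathcal H\}.$$

Then $\mathcal H\subseteq\mathcal R$, and $\psi_*\mathcal R\subseteq\mathcal R$ for all $\psi\in\mathcal G_0$. For a germ of a field $Z$, let $\rho_\ell Z$ be the germ of $\ell\circ Z$ restricted to the hyperplane $\ker\ell$. Let $\rho=(\rho_\ell)_\ell$, where $\ell$ runs over the contrasts.

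*Step 1: A bound for a single word.* For a word $w=(\psi_1,\dots,\psi_m)$ in $\mathcal G_0$, put $\phi_0=\mathrm{id}$, $\phi_i=\psi_1\circ\dots\circ\psi_i$, $\phi_w=\phi_m$, and

$$\mathcal R(w)=\sum_{i=0}^m(\phi_i)_*\mathcal H.$$

Let $Z=\sum_i(\phi_i)_*H_i\in\mathcal R(w)$, and let $\chi_i^t$ be the flow of $H_i$. The maps

$$g_t=\chi_0^t\circ\psi_1\circ\chi_1^t\circ\dots\circ\psi_m\circ\chi_m^t$$

belong to $\mathcal G$. On a neighborhood of zero that depends only on $w$,

$$g_t=\phi_w+t\,Z\circ\phi_w+o(t).$$

Suppose that $\dim\rho_\ell\mathcal R(w)=N$. Then there are points $p_1,\dots,p_N\in\ker\ell$, arbitrarily close to zero, such that $(\ell(Z(p_i)))_{i\le N}$ ranges over $\mathbb R^N$ as $Z$ ranges over $\mathcal R(w)$. At the points $a_i=\phi_w^{-1}(p_i)$ we have $\ell(g_t(a_i))=t\,\ell(Z(p_i))+o(t)$, so they are shattered. By finite capacity, $\dim\rho\mathcal R(w)$ is bounded over all words.

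*Step 2: A bound for all words together.* Choose $w$ to maximize this dimension, and put $\phi=\phi_w$. For any word $w'$, the concatenation satisfies

$$\mathcal R(ww')=\mathcal R(w)+\phi_*\mathcal R(w').$$

Maximality gives $\rho\,\phi_*\mathcal R(w')\subseteq\rho\mathcal R(w)$. The spaces $\mathcal R(w')$ span $\mathcal R$, so

$$\dim\rho\,\phi_*\mathcal R<\infty.\tag{A.3}$$

*Step 3: Taylor terms.* Let $R_k$ be the space of Taylor terms $Z^{(k)}$ of degree $k$ at zero of the fields $Z\in\mathcal R$. Pushforward by the dilation $\lambda I$ multiplies $Z^{(k)}$ by $\lambda^{1-k}$. Combining $k+1$ such pushforwards, by a Vandermonde argument, shows that for every $Q\in R_k$ the space $\mathcal R$ contains a field $Q+O(|z|^{k+1})$.

Now let $Z=\psi_*H$. Any small $b$ equals $\psi(a)$ for some small $a$, and then $\psi_a=\psi(a+\cdot)-b$ lies in $\mathcal G_0$. Since $Z(b+\cdot)=(\psi_a)_*H(a+\cdot)$, linearity gives

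$$Z(b+\cdot)\in\mathcal R\quad\text{for every }Z\in\mathcal R\text{ and all sufficiently small }b.\tag{A.4}$$

Differentiating the degree $k$ term of (A.4) with respect to $b$ shows that partial derivatives map $R_{k+1}$ into $R_k$.

*Step 4: Finite dimension.* Suppose that infinitely many $R_k$ are nonzero. By Lemma 1 and Step 3, the complexification of $\mathcal R$ contains fields $\xi_0(z)^kv_0+O(|z|^{k+1})$ for all $k$, with $\xi_0\ne0$ and $v_0\ne0$ fixed. Their pushforwards under $\phi$ have the form

$$U_k(z)=\xi(z)^kv+O(|z|^{k+1}),$$

where $\xi=\xi_0\circ D\phi(0)^{-1}\ne0$ and $v=D\phi(0)v_0\ne0$.

The $K$ coordinates of $v$ sum to zero, so two of them differ. As $K\ge3$, there is a third coordinate, and it differs from at least one of these two. Hence two nonproportional contrasts are nonzero at $v$. One of them, say $\ell$, is not a complex multiple of $\xi$, so $\xi$ does not vanish identically on $\ker\ell$. Then $\rho_\ell U_k$ vanishes to order exactly $k$ at zero. These germs are linearly independent, which contradicts (A.3).

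Therefore $R_k=0$ for all $k$ greater than some $m_0$. By (A.4), the derivatives of order $m_0+1$ of any $Z\in\mathcal R$ vanish near zero. So $\mathcal R$ is a finite-dimensional space of polynomial fields. It is invariant under dilations, and hence $\mathcal R=\bigoplus_{k\le m_0}R_k$.

*Step 5: Proof of (a).* For $\psi\in\mathcal G_0$, the map $\psi_*:\mathcal R\to\mathcal R$ is injective, and so it is bijective. Thus $\mathcal R$ contains $(\psi^{-1})_*\mathcal H$, that is, it contains $(D\psi)^{-1}\psi$ and the fields $(D\psi)^{-1}v$ for $v\in V$.

Let $g\in\mathcal G$ be nondegenerate, and let $\Omega$ be a component of the open set on which $Dg$ is invertible. Apply the preceding remark to $g(a+\cdot)-g(a)$ for each $a\in\Omega$. It shows that on $\Omega$ we have $(Dg)^{-1}=B$ and $(Dg)^{-1}g=r$, where the matrix $B$ and the vector $r$ are polynomial of degree at most $m_0$. The identity $B\,Dg=I$ extends to the closure of $\Omega$, so $\Omega=V$. By Cramer's rule, $g=B^{-1}r$ is rational with degrees at most $dm_0$.

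*Step 6: Proof of (b).* The space $\mathcal R$ is graded and closed under derivatives, so $[\mathcal H,\mathcal R]\subseteq\mathcal R$. The identity

$$[\psi_*H,Z]=\psi_*[H,(\psi^{-1})_*Z]$$

then shows that $\mathcal R$ is a Lie algebra. Being finite-dimensional, it is invariant under the flows of its affine members. It is invariant under relabelings because $\mathcal G$ is symmetric. So Lemma 2 applies with $W=L=\mathcal R$.

Case (d) is excluded by finite dimension. In case (c), suppose that $\mathcal R$ contains a field of degree at least three. Taking derivatives and a bracket with $s_j\partial_j$ yields $s_j^3\partial_j\in\mathcal R$ for some $j$. Further brackets yield $s_j^k\partial_j\in\mathcal R$ for all $k$, which is impossible. Hence in every case Lemma 3 applies to $g-g(0)$. ∎

Symmetry is needed in (b). In linear coordinates for $K=3$, consider the maps $(u_1,u_2)\mapsto(\lambda u_1+b,\ \lambda u_2+p(u_1))$, where $\lambda>0$ and $p$ is a polynomial of degree at most two. They satisfy all the other hypotheses.

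### A.3 Score decompositions

We now prove Facts 1 and 2. The comparison of a noisy distribution with a mixture of noiseless ones is a familiar device in distribution-free inference (see Barber, 2020).

**Theorem 5.** *Let $K\ge3$, let $S$ be as in Section 3.1, and let DSC be an estimable decomposition that is unchanged by homotheties. Let $\mathcal G$ be the family of smooth maps that never increase DSC.*

*(a) The nondegenerate members of $\mathcal G$ are rational maps of uniformly bounded degree.*

*(b) If DSC is symmetric, they are affine.*

*(c) No shrinkage map belongs to $\mathcal G$, whether or not DSC is symmetric.*

*Proof.* The family $\mathcal G$ is closed under composition and contains the homotheties. We show that it has finite capacity.

Suppose that it shatters arbitrarily large sets for the contrast $z_j-z_k$. Let $\mu$ be the uniform distribution on $\{j,k\}$, and put $\gamma=\operatorname{ent}(\mu)>0$. Choose $n$ and $\hat\theta$ for the accuracy $\epsilon=\gamma/4$.

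Take $N$ shattered points. Their image under a homothety is still shattered. So we may assume that the corresponding forecasts $x_1,\dots,x_N$ are within total variation distance $1/N$ of $\mu$. Let $P_N$ be the calibrated distribution under which $X$ is uniform on these forecasts. By continuity of the entropy,

$$\mathrm{DSC}(P_N)=\operatorname{ent}(\mathbb E X)-\mathbb E\operatorname{ent}(X)\to0.$$

Hence $P_N^n(\hat\theta>\gamma/2)\le1/3$ for large $N$.

For $y\in\{j,k\}^N$, let $Q_y$ be uniform on the pairs $(x_i,y_i)$. By shattering, some member of $\mathcal G$ favors $y_i$ over the other class in $\{j,k\}$ at every $x_i$. Follow it by a prior shift that raises the classes $j$ and $k$ equally, until $y_i$ is the unique most probable class at every $x_i$. Then apply temperature scaling with $\lambda\to\infty$. This gives maps $g\in\mathcal G$ with $\bar S(gQ_y)\to0$. Since MCB is nonnegative,

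$$\mathrm{DSC}(Q_y)\ge\mathrm{DSC}(gQ_y)\ge\mathrm{UNC}(Q_y)-\bar S(gQ_y),$$

and so $\mathrm{DSC}(Q_y)\ge\mathrm{UNC}(Q_y)$.

Now draw $y$ uniformly at random, and let $\bar Q_N$ be the resulting mixture of the laws $Q_y^n$. As $\mathrm{UNC}(Q_y)\to\gamma$ in probability,

$$\liminf_{N\to\infty}\bar Q_N(\hat\theta>\gamma/2)\ge2/3.$$

However, if the $n$ sampled indices are distinct, the outcomes under $\bar Q_N$ are independent with law $\mu$. So the total variation distance between $\bar Q_N$ and $P_N^n$ is at most $(n^2+n)/N$. This is a contradiction for large $N$.

Parts (a) and (b) now follow from Theorem 4. For (c), a shrinkage map in $\mathcal G$ would generate, with the homotheties, a symmetric subfamily of finite capacity. This contradicts Theorem 4(b), because shrinkage is smooth and nondegenerate with bounded range in $V$, and so is not affine. ∎

**Theorem 6.** *Let $K\ge2$, and let $S$ be the Brier score. Then $\mathrm{DSC}^*$ from (3.2) is a nonnegative, symmetric decomposition on the class of all distributions. No map in $\mathcal G^*$ increases it, and invertible affine maps leave it unchanged. If $\hat P_n$ is the empirical distribution of $n$ independent draws from $P$, then*

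$$\sup_P\ \mathbb E\,\big|\mathrm{DSC}^*(\hat P_n)-\mathrm{DSC}^*(P)\big|\le C_K\,n^{-1/2},$$

*where $C_K$ depends only on $K$.*

*Proof.* The family $\mathcal G^*$ is symmetric, is closed under composition, and contains the identity and the constants. By propriety, no map improves the score of a calibrated forecast. These observations give all claims but the last.

For $g\in\mathcal G^*$, let $x'$ be the recalibrated forecast, and put $q_{jk}=x'_k/(x'_j+x'_k)$. As a function of $z$, each $q_{jk}$ is a monotone function of a linear form, with values in $(0,1)$. It is therefore a mixture of indicators of half-spaces, which may be empty or all of $V$. The Vapnik–Chervonenkis bound shows that the class of these functions has Rademacher complexity $O(\sqrt{K/n})$, uniformly in $P$. Moreover,

$$x'_k=\Big(1+\sum_{j\ne k}\big(q_{jk}^{-1}-1\big)\Big)^{-1}.$$

The partial derivatives of the right-hand side are $(x'_k/q_{jk})^2\le1$ throughout the open unit cube. So the Brier score is a Lipschitz function of the vector $(q_{jk})$, with a constant $\Lambda$ that depends only on $K$.

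By the contraction inequality of Maurer (2016), composing a vector-valued class with $\Lambda$-Lipschitz functions gives Rademacher complexity at most $\sqrt2\Lambda$ times the sum of the complexities of its coordinate classes. Symmetrization now bounds $\mathbb E\sup_g|\bar S(g\hat P_n)-\bar S(gP)|$ by a multiple of $n^{-1/2}$. The same rate holds for UNC, which is a Lipschitz function of the class frequencies. ∎

### A.4 Diagnostics

A *system* is a family $\mathcal G$ of continuous maps from open subsets of $V$ into $V$ that contains the homotheties and is closed under composition, on natural domains. Its closure $\bar{\mathcal G}$ consists of the continuous maps on open sets that are, on each compact subset of their domain, uniform limits of members of $\mathcal G$. The closure is again a system, and it equals its own closure.

A continuous field $Z$ on $V$ is a *velocity* of $\mathcal G$ if for every compact set $C$ there are maps $g_t\in\bar{\mathcal G}$ with

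$$\sup_{z\in C}|g_t(z)-z-tZ(z)|=o(t)\qquad(t\downarrow0).$$

The use of the cone of velocities follows the Lie saturation method of Jurdjevic and Kupka (1981).

**Theorem 7.** *Let $K\ge3$, and let $\mathcal G$ be a symmetric system. Suppose that it has a velocity that is not a polynomial of degree at most two and, if $K=4$, is not a product field. Then for any distinct $a_1,\dots,a_n\in V$ and any distinct $b_1,\dots,b_n\in V$ there is a $g\in\mathcal G$ with $g(a_i)=b_i$ for all $i$.*

*For every $\varepsilon_0\in(0,1)$, this applies to the system generated by the homotheties and the shrinkage maps with $\varepsilon<\varepsilon_0$.*

*Proof.* *Step 1: The cone of velocities.* We check that the set $W$ of velocities of any symmetric system satisfies the hypotheses of Lemma 2. Composition adds velocities, and rescaling time multiplies them by positive constants. Closedness follows from the definition. Conjugation shows that $W$ is invariant under relabelings, and under every affine bijection that lies in $\bar{\mathcal G}$ together with its inverse.

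Let $Z\in W$ be polynomial. The $m$-fold iterate of $g_{t/m}$ is a consistent Euler scheme for $\dot z=Z(z)$. By Gronwall's inequality it converges to the time $t$ flow, uniformly on any compact subset of the domain of that flow, if $C$ is chosen as a neighborhood of the trajectories. So the forward flows of $Z$ lie in $\bar{\mathcal G}$. In particular, $e^{\pm A}\in\bar{\mathcal G}$ for $A\in\mathfrak h$. For two fields in $L$, the commutators of their flows at time $\sqrt t$ show that their bracket lies in $L$.

Lemma 2 thus applies, and the hypothesis leaves only case (d). The next two steps use nothing else.

*Step 2: Interpolation in the closure.* Fix a configuration of $n$ distinct points, and choose $nd$ fields in $L'$ whose values there form a basis of $V^n$. By the inverse function theorem, compositions of their flows reach a whole neighborhood of the configuration. Flows of fields in $L'$ are reversible, so reachability is an equivalence relation with open classes. The space of configurations of distinct points is connected, because $d\ge2$. Hence some composition $\phi\in\bar{\mathcal G}$ of flows satisfies $\phi(a_i)=b_i$ for all $i$.

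*Step 3: Exact interpolation.* If $\psi$ is the time $t$ flow of $Z\in L'$, then $(D\psi)^{-1}v=v-t\,DZ\,v+o(t)$. The derivatives $DZ\,v$ span $L'$. So the vectors $(D\psi(b_i)^{-1}v)_{i\le n}$ span $V^n$ as $\psi$ and $v$ vary. Choose pairs $(\psi_r,v_r)$, $r=1,\dots,nd$, that give a basis.

For $t\in\mathbb R^{nd}$, let $\Phi_t$ be the map $\phi$ followed by the maps

$$z\mapsto\psi_r^{-1}\big(\psi_r(z)+t_rv_r\big),\qquad r=1,\dots,nd.$$

Then $F(t)=(\Phi_t(a_i))_{i\le n}$ is a diffeomorphism on a neighborhood of a small closed ball $B$ around zero, and $F(0)=(b_i)_{i\le n}$.

Replace $\phi$, $\psi_r$ and $\psi_r^{-1}$ by members of $\mathcal G$ that approximate them on compact neighborhoods of the points visited. This yields maps $\tilde\Phi_t\in\mathcal G$ and a continuous function $\tilde F$ that is as close to $F$ on $B$ as we wish. For a close approximation, $t\mapsto t-F^{-1}(\tilde F(t))$ maps $B$ into itself. Brouwer's theorem gives a fixed point $t$, at which $\tilde F(t)=F(0)$. So $g=\tilde\Phi_t$ has the required values.

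*Step 4: Shrinkage.* Shrinkage commutes with relabelings, so the system it generates with the homotheties is symmetric. Its velocity at $\varepsilon=0$ is the centered version $Z$ of the vector $(1/(Kx_k))_k$. Along the line $z=(t,-t,0,\dots,0)$, the difference $Z_1-Z_2$ grows exponentially in absolute value, so $Z$ is not a polynomial. If $K=4$, then $s_1=0$ on this line, whereas the $s_1$ component of $Z$ equals $\frac12\sinh^2t$. So $Z$ is not a product field. ∎

It remains to deduce the statements on diagnostics in Facts 3 and 4. We call $T$ *symmetric* if two records with equal values of $T$ still have equal values after a common relabeling of forecasts and outcomes. This allows for displays whose axes are permuted along with the classes.

**Theorem 8.** *Let $K\ge3$, and let $T$ be a diagnostic that is unchanged by homotheties.*

*(a) If there is an $\varepsilon_0>0$ such that shrinkage with $\varepsilon<\varepsilon_0$ always yields a value of $T$ that is less than or equal to the original one, then $T$ is blind.*

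*(b) Suppose that $T$ is symmetric and not blind. Let $g:V\to V$ be smooth and injective with everywhere invertible Jacobian, and suppose that $g$ leaves $T$ unchanged. Then $g$ is affine, or $K=4$ and $g$ has the form (4.2).*

The inequality in (a) is what we mean, throughout the article, by saying that an operation cannot improve a diagnostic.

*Proof.* For (a), take two records with the same outcomes, each with distinct forecasts. By Theorem 7, each is the image of the other under a composition of homotheties and shrinkages with $\varepsilon<\varepsilon_0$. So each value of $T$ is at most the other, and they are equal.

For (b), let $\mathcal G$ consist of the continuous maps on open sets that preserve $T$ for all records with forecasts in their domain. This is a symmetric system, and it contains $g$ and $g^{-1}$. By Step 1 of the preceding proof, Lemma 2 applies to its cone $W$ of velocities. Case (d) would make $T$ blind, by Steps 2 and 3.

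After a translation we may assume that $g(0)=0$. The maps $g^{-1}\circ(e^tg)$ have velocity $(Dg)^{-1}g$. In cases (a) and (b) of Lemma 2, Lemma 3 shows that $g$ is linear.

In case (c), fix $a\in V$. The maps $z\mapsto(g(a+\lambda z)-g(a))/\lambda$ converge to $Dg(a)$ as $\lambda\downarrow0$, so $Dg(a)\in\bar{\mathcal G}$. The same argument for $g^{-1}$ gives $Dg(a)^{-1}\in\bar{\mathcal G}$. Conjugation by $Dg(a)$ therefore preserves the algebra $\mathfrak h$ of diagonal matrices, so $Dg(a)$ permutes the three coordinate axes. By continuity, the permutation does not depend on $a$. Hence $g$ has the form (4.2), where the functions $h_j$ have nonvanishing derivatives. ∎
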